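# A Critical Order for the Cumulant Expansion of the Kullback-Leibler Divergence along Fisher-Rao Flows between Sparse Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(\rho_t)_{t\ge0}$ be the Fisher-Rao gradient flow of the Kullback-Leibler (KL) divergence from $\rho_0\propto e^{-V_0}$ to $\pi\propto e^{-V_*}$ on $\mathbb R^d$. Domingo-Enrich and Pooladian (2023) expanded $\mathrm{KL}(\rho_t\|\pi)$ in powers of $e^{-t}$, with cumulants as coefficients, after a finite burn-in time. We determine how much of this expansion holds uniformly in the dimension for sparse, well-conditioned pairs. We assume that both Hessians lie between $I$ and $\beta I$ and are supported on a graph of maximum degree $\Delta\ge3$, and that both potentials are uniformly analytic with bounded partial derivatives at the origin. The answer is a critical order $\gamma\in(2,\infty]$, given by
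$$\frac1\gamma=\max\Big\{0,\ \frac12-\log\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big/\log(\Delta-1)\Big\}.$$
When $\gamma<\infty$, we construct pairs on trees whose series diverges until time $\frac1\gamma\log d+O(1)$, and whose truncation below any order $p>\gamma$ is not accurate to $O(de^{-pt})$. Conversely, for every pair in the class this accuracy holds at all times for $2<p<\gamma$, and the burn-in time is at most $(\frac1\gamma+o(1))\log d$. In particular, the $O(e^{-3t})$ remainder of the original theorem can be taken proportional to $d$ throughout the class if $\gamma>3$, and cannot if $\gamma<3$.

## 1 Introduction

Many methods for sampling from a density $\pi\propto e^{-V_*}$ on $\mathbb R^d$ follow a gradient flow of $\mathrm{KL}(\cdot\|\pi)$. The Wasserstein geometry gives the Langevin diffusion, whose speed depends on the log-Sobolev constant of $\pi$. The Fisher-Rao (FR) geometry gives birth-death dynamics $(\rho_t)_{t\ge0}$. Lu et al. (2019, 2023) showed that this flow converges at a rate independent of $V_*$ when $\rho_0/\pi$ is bounded below.

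Domingo-Enrich and Pooladian (2023) replaced such bounds by an identity. With $\kappa_n$ the cumulants of $\log(\rho_0/\pi)$ under $\pi$,
$$\mathrm{KL}(\rho_t\|\pi)=\sum_{n\ge2}\frac{\kappa_n}{n(n-2)!}e^{-nt}=\frac{\kappa_2}{2}e^{-2t}+O(e^{-3t})\tag{1}$$
once $t$ exceeds a burn-in time $T_*$. They do not quantify how $T_*$ or the implied constant depends on the dimension. Later work has studied functional inequalities for FR flows (Carrillo et al., 2024), log-Sobolev constants along the same path (Chehab et al., 2024), and the Wasserstein-Fisher-Rao rate for strongly log-concave targets (Crucinio and Pathiraja, 2026). To our knowledge, the range of validity of (1) in high dimension has not been determined.

There is a natural guess. For tensor powers of a fixed pair, and for well-conditioned Gaussian pairs with means at distance $O(\sqrt d)$, the burn-in time is bounded and every coefficient and remainder is $O(d)$. One might expect the same when both measures are strongly log-concave and smooth and each coordinate interacts with boundedly many others. All measures on the path then satisfy a common log-Sobolev inequality and have exponentially decaying correlations. We show that the guess is false, and we find the order at which it fails.

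### 1.1 Main contributions

We consider pairs with condition number $\beta$ on a graph of maximum degree $\Delta$, under the regularity assumptions of Section 3. Let $\gamma$ be as in the abstract.

- **Lower bound (Theorem 1).** If $\gamma<\infty$, the expansion loses uniformity beyond order $\gamma$, and $T_*$ can be $\frac1\gamma\log d+O(1)$. This happens with $\rho_0$ a spherical Gaussian and $\pi$ a log-concave mixture of two Gaussians.
- **No substitute expansion (Theorem 2).** If $\gamma<\infty$, the failure can persist in the limit of $\mathrm{KL}/d$. Different coefficients, fractional exponents and powers of $t$ do not repair it.
- **Matching upper bound (Theorem 3).** On every graph of maximum degree $\Delta$, the expansion is uniform at each order $2<p<\gamma$. For uniformly analytic potentials, $T_*\le\frac1p\log d+O(1)$.

Several ingredients come from earlier work. In our example, a weak field on the leaves of a tree is amplified on its way to the root. This is the mechanism behind the transitions of continuously varying order that Müller-Hartmann and Zittartz (1974) found for the Ising model on a Cayley tree. The singularities that fix $T_*$ are partition function zeros in the sense of Yang and Lee (1952).

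The upper bound rests on an $\ell^p$ estimate for the linearized Langevin dynamics. Related estimates are known for graphs of polynomial growth (Chen et al., 2024; Cui et al., 2024), and Lacker and Zhou (2025) bound the bias of marginals for exponential growth at rates below $1+\beta^{-2}$. We need arbitrary growth rates and the exact range of $p$. For this we combine the exponential weights of Combes and Thomas (1973) with a choice of weight in the style of Rubio de Francia (1984). The resulting decay rate is the one that Demko et al. (1984) found for inverses of band matrices.

Finally, we continue the cumulant-generating function analytically through a complex Langevin equation (Parisi, 1983). For discrete spins, zero-freeness has been derived from complex Markov chains by Liu et al. (2024) and from coupling independence by Shao and Shi (2026).

#### Notation

We write $\langle f\rangle_\rho=\int f\,d\rho$, and $\|\cdot\|_q$ for the $\ell^q$ norm. The conjugate exponent of $p$ is $p'$. In a graph, $\mathcal N_i$ consists of $i$ and its neighbors. The relation $f\asymp g$ means that $f/g$ stays between two positive constants. Constants $c,C>0$ may change from line to line and never depend on $d$.

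## 2 Background

### 2.1 The Fisher-Rao gradient flow and annealing

The FR gradient flow of the KL divergence solves
$$\partial_t\rho_t=-\rho_t\Big(\log\frac{\rho_t}{\pi}-\mathrm{KL}(\rho_t\|\pi)\Big).$$
Put
$$Y=\log\frac{\rho_0}{\pi},\qquad U_s=V_*-sY,\qquad \nu_s\propto e^{-U_s}.$$
Up to a constant, $U_s=(1-s)V_*+sV_0$. The flow is the annealing path $\rho_t=\nu_{e^{-t}}$ (Lu et al., 2023, Lemma 2.2; Domingo-Enrich and Pooladian, 2023, Proposition 1).

### 2.2 Cumulants and the burn-in time

Let $K(s)=\log\langle e^{sY}\rangle_\pi$ and $\kappa_n=K^{(n)}(0)$. Since $K'(s)=\langle Y\rangle_{\nu_s}$,
$$\mathrm{KL}(\nu_s\|\pi)=sK'(s)-K(s).\tag{2}$$
Under our assumptions $U_s$ is strongly convex for $s$ in a neighborhood of $[0,1]$. Hence $K$ is finite and analytic there, and (1) is the Taylor series of (2).

Let $R$ be the radius of convergence of the Taylor series of $K$ at $0$. The *burn-in time* is
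$$T_*=\max\{0,\log(1/R)\}.$$
The series (1) converges to the KL divergence for $t>T_*$ and diverges for $0\le t<T_*$. For real $p>2$, its truncation below order $p$ is
$$S_p(t)=\sum_{2\le n<p}\frac{\kappa_n}{n(n-2)!}e^{-nt}.$$

### 2.3 Strongly log-concave measures

We use two standard facts (Bakry et al., 2014).

**(F1)** If $U$ is strongly convex with bounded Hessian, the diffusion $dX_u=-\nabla U(X_u)\,du+\sqrt2\,dB_u$, started with finite second moment, converges in the 2-Wasserstein distance to the law proportional to $e^{-U}$.

**(F2)** If $\nabla^2V_*\succeq I$ and $f$ is 1-Lipschitz, then $\langle e^{\lambda(f-\langle f\rangle_\pi)}\rangle_\pi\le e^{\lambda^2/2}$ for all real $\lambda$.

## 3 Main results

Fix an integer $\Delta\ge3$ and reals $\beta>1$ and $M\ge1$. Let $G$ be a graph on $\{1,\dots,d\}$ of maximum degree at most $\Delta$. The following assumptions apply to both $V=V_0$ and $V=V_*$.

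**(H1)** $I\preceq\nabla^2V\preceq\beta I$, $\ \partial_{ij}V\equiv0$ for $j\notin\mathcal N_i$, and $\|\nabla V(0)\|_\infty\le M$.

**(H2)$_n$** $V\in C^n$, and for $2\le k\le n$ its partial derivatives of order $k$ are bounded by $M^kk!$.

Assumption (H1) says that both measures are well-conditioned Markov random fields on $G$. The interactions need not be pairwise. We write (H2)$_\infty$ when (H2)$_n$ holds for all $n$, which is uniform analyticity.

Set
$$b=\Delta-1,\qquad \theta=\frac{\sqrt\beta-1}{\sqrt\beta+1},\qquad 
\gamma=\begin{cases}\dfrac{\log b}{\log(\theta\sqrt b)}&\text{if }\theta\sqrt b>1,\\[2mm] \infty&\text{otherwise.}\end{cases}\tag{3}$$
Then $\gamma>2$. A finite $p\ge 2$ satisfies $p<\gamma$ exactly when $\theta\, b^{1/2-1/p}<1$.

**Theorem 1 (Lower bound).** *Suppose $\gamma<\infty$ and $M$ is large enough in terms of $\beta$. For every large $d$ there is a pair satisfying (H1) and (H2)$_\infty$, with $\rho_0$ a spherical Gaussian and $\pi$ a mixture of two Gaussians, such that as $d\to\infty$:*

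*(a) $T_*=\frac1\gamma\log d+O(1)$.*

*(b) $|\kappa_n|\asymp d^{n/\gamma}$ for each fixed integer $n>\gamma$.*

*(c) For each $p>\gamma$ there are times $t_d=\frac1\gamma\log d+O(1)$ with*
$$|\mathrm{KL}(\rho_{t_d}\|\pi)-S_p(t_d)|\asymp d\,e^{-\gamma t_d}.$$
*In particular, the error is not $O(de^{-pt})$ uniformly in $d$.*

**Theorem 2 (No substitute expansion).** *Under the hypotheses of Theorem 1, there are pairs satisfying (H1) and (H2)$_\infty$, one for each $d$, for which*
$$F(t)=\lim_{d\to\infty}\frac1d\,\mathrm{KL}(\rho_t\|\pi)$$
*exists for all $t\ge0$ and has the following property. There is no $p>\gamma$ and no finite linear combination $E$ of functions $t^re^{-at}$, with $a\in\mathbb R$ and integers $r\ge0$, such that $F(t)=E(t)+O(e^{-pt})$ as $t\to\infty$.*

**Theorem 3 (Upper bound).** *Let $2<p<\gamma$. There is $C=C(\Delta,\beta,M,p)$ such that every pair satisfying (H1) has the following properties.*

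*(a) Under (H2)$_{\lceil p\rceil}$, we have $|\kappa_n|\le Cd$ for $2\le n<p$, and*
$$|\mathrm{KL}(\rho_t\|\pi)-S_p(t)|\le Cd\,e^{-pt}\qquad\text{for all }t\ge0.$$

*(b) Under (H2)$_\infty$, we have $T_*\le\frac1p\log d+C$.*

Thus, for large $M$, the worst burn-in time under (H1) and (H2)$_\infty$ is $(\frac1\gamma+o(1))\log d$.

**Remark 1.** For $q>1$, the Rényi divergence is $\mathcal R_q(\nu_s\|\pi)=(K(qs)-qK(s))/(q-1)$. Our proofs work with $K$, so Theorem 1(c) and, for $t\ge\log q$, Theorem 3(a) also hold for $\mathcal R_q$ and its truncated series.

### 3.1 Proof of the lower bounds

Throughout the rest of the paper,
$$m=\frac{\beta+1}2,\qquad w=\frac{\beta-1}2,\qquad\text{so that}\qquad\theta+\theta^{-1}=\frac{2m}{w}.$$

Take the tree of depth $k\ge1$ with root $o$ in which every non-leaf has $b$ children. It has $d_k\asymp b^k$ vertices and maximum degree at most $\Delta$. Let $A$ be its adjacency matrix divided by $2\sqrt b$, and let $\mathbf 1_j$ be the indicator vector of depth $j$. With $\varepsilon=\sqrt{w/2}$, define
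$$V_*(x)=\frac m2\|x\|_2^2-\frac w2x^\top Ax-\log\cosh(1+\varepsilon x_o),\qquad V_0(x)=\frac m2\|x\|_2^2-\mathbf 1_k^\top x.\tag{4}$$
Then $\rho_0$ is a spherical Gaussian. Expanding the hyperbolic cosine shows that $\pi$ is a mixture of two Gaussians.

For a parent $i$ and a child $j$, we have $|x_ix_j|/\sqrt b\le\frac12(x_i^2/b+x_j^2)$. Summing over edges gives
$$|x^\top Ax|\le\|x\|_2^2-\tfrac12x_o^2.$$
The last term of $V_*$ has second derivative in $[-w/2,0]$. Hence $I\preceq\nabla^2V_*\preceq\beta I$, and (H1) holds for large $M$. So does (H2)$_\infty$, by Cauchy's estimates for $\tanh$ in a strip.

The next proposition splits $K$ into a regular Gaussian part and a contribution of the root. The latter varies on the scale $1/\ell_k$, where
$$\ell_k=\frac{2\varepsilon\theta(1-\theta^2)}{w}(\theta\sqrt b)^k\asymp d_k^{1/\gamma}.$$

**Proposition 1.** *Suppose $\gamma<\infty$. There is $s_0>0$, independent of $k$, such that the pair (4) satisfies*
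$$K(s)=c_ks+Q_k(s)+\log\Psi_k(\ell_ks)\qquad\text{for real }|s|<s_0.$$
*Here $c_k\in\mathbb R$, and $Q_k$ is holomorphic with $|Q_k|\le Cd_k$ on $\{|s|<s_0\}$. The function $\Psi_k$ is holomorphic on $\{|z|<s_0\ell_k\}$, and as $k\to\infty$,*
$$\Psi_k(z)\to\frac{\cosh(1+z)}{\cosh 1}\qquad\text{locally uniformly on }\mathbb C.$$

*Proof.* Write $Y=V_*-V_0+c_k$ and $H_s=mI-(1-s)wA$. Then
$$(1-s)V_*+sV_0=\tfrac12x^\top H_sx-s\mathbf 1_k^\top x-(1-s)\log\cosh(1+\varepsilon x_o).$$
The first two terms define a Gaussian law, under which $x_o$ has mean and variance
$$\mu_k(s)=s(H_s^{-1}\mathbf 1_k)_o,\qquad v_k(s)=(H_s^{-1})_{oo}.$$
Let
$$\Xi(s,\mu,v)=v^{-1/2}\int_{\mathbb R}\cosh(1+\varepsilon y)^{1-s}e^{-(y-\mu)^2/(2v)}\,dy.$$
This is holomorphic on $\mathbb C^2\times\{\operatorname{Re}v>0\}$, and $\Xi(0,\mu,v)$ is a constant multiple of $e^{\varepsilon^2v/2}\cosh(1+\varepsilon\mu)$. Gaussian integration gives the decomposition with
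$$Q_k(s)=\frac{s^2}2\mathbf 1_k^\top H_s^{-1}\mathbf 1_k-\frac12\operatorname{tr}\log(I+swH_0^{-1}A),\qquad 
\Psi_k(\ell_ks)=\frac{\Xi(s,\mu_k(s),v_k(s))}{\Xi(0,0,v_k(0))}.$$
For complex $|s|\le1/(2w)$, we have $\|swH_0^{-1}A\|_{2\to2}\le\frac12$, and the Hermitian part of $H_s$ is at least $\frac12I$. So $|Q_k|\le Cd_k$ and $\operatorname{Re}v_k>0$ there.

It remains to compute $\mu_k$ and $v_k$. The orthonormal vectors $e_j=b^{-j/2}\mathbf 1_j$ satisfy $Ae_j=\frac12(e_{j-1}+e_{j+1})$, with $e_{-1}=e_{k+1}=0$. For small $|s|$, let $\theta_s$ be the holomorphic solution of
$$\theta_s+\theta_s^{-1}=\frac{2m}{(1-s)w},\qquad\theta_0=\theta.$$
The sequence $\theta_s^{j+1}-\theta_s^{2k+3-j}$ solves the three-term recurrence of $H_s$. It vanishes at $j=k+1$ and equals $1-\theta_s^{2k+4}$ at $j=-1$. Therefore
$$H_s^{-1}e_0=\frac{2}{(1-s)w}\sum_{j=0}^k\frac{\theta_s^{j+1}-\theta_s^{2k+3-j}}{1-\theta_s^{2k+4}}\,e_j.$$
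Reading off the coefficients of $e_0$ and $e_k$,
$$v_k(s)=\frac{2\theta_s(1-\theta_s^{2k+2})}{(1-s)w(1-\theta_s^{2k+4})},\qquad 
\mu_k(s)=\frac{2s\,\theta_s(1-\theta_s^2)}{(1-s)w(1-\theta_s^{2k+4})}(\theta_s\sqrt b)^k.$$
Take $s=z/\ell_k$ with $z$ bounded. Then $(\theta_s/\theta)^k=\exp(O(k/\ell_k))\to1$, so $\varepsilon\mu_k(s)\to z$ and $v_k(s)\to2\theta/w$ uniformly. Continuity of $\Xi$ gives the limit of $\Psi_k$. ∎

Define
$$\Lambda(z)=\log\frac{\cosh(1+z)}{\cosh1},\qquad\psi(z)=z\Lambda'(z)-\Lambda(z).$$
Since $\psi'(z)=z/\cosh^2(1+z)$, the function $\psi$ is bounded and non-constant on $[0,\infty)$. In particular it is not a polynomial.

Let $p>\gamma$, and let $\psi_p$ be the Taylor polynomial of $\psi$ of degree $\lceil p\rceil-1$. For fixed $z>0$ and $e^{-t}=z/\ell_k$, equation (2) and Proposition 1 give
$$\mathrm{KL}(\rho_t\|\pi)-S_p(t)\longrightarrow\psi(z)-\psi_p(z)\qquad(k\to\infty).\tag{5}$$
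Indeed, the term $c_ks$ drops out of (2). By Cauchy's estimates, $Q_k$ contributes $O(d_k\ell_k^{-\lceil p\rceil})=o(1)$. Finally, $\log\Psi_k$ converges to $\Lambda$ with all derivatives at $0$ and at $z$.

*Proof of Theorem 1.* Take the largest $k$ with $d_k\le d$, so that $d_k\asymp d$. Append $d-d_k$ independent $N(0,1/m)$ coordinates to both measures in (4). This leaves $K$ unchanged.

(a) Let $z_0>0$ be the smallest modulus of a zero of $\cosh(1+z)$. By Hurwitz's theorem, the smallest modulus of a zero of $\Psi_k$ tends to $z_0$. Hence $R=(z_0+o(1))/\ell_k\asymp d^{-1/\gamma}$.

(b) For $n\ge2$, Proposition 1 gives
$$\kappa_n=O(d)+\ell_k^n\big(\Lambda^{(n)}(0)+o(1)\big).$$
The number $\Lambda^{(n)}(0)$ is the value of a nonzero integer polynomial at the transcendental number $\tanh1$, so it is nonzero. For $n>\gamma$ the second term dominates.

(c) Choose $z>0$ with $\psi(z)\ne\psi_p(z)$, and put $t_d=\log(\ell_k/z)$. By (5), the error tends to a nonzero constant, while $de^{-\gamma t_d}\asymp1$. ∎

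*Proof of Theorem 2.* For the pair (4) and $s\in[0,1]$, let $f_k(s)=\mathrm{KL}(\nu_s\|\pi)/d_k$. Each $f_k$ is smooth. By Theorem 3(a), whose proof does not use this subsection, $0\le f_k\le C$.

Let $N=\lfloor\gamma\rfloor+1$. We choose depths $k_1=2<k_2<\cdots$ inductively. Given $k_1,\dots,k_{j-1}$, there is $C_j$ such that $\sum_{i<j}f_{k_i}/k_i$ is within $C_js^N$ of a polynomial of degree less than $N$ on $[0,1]$. Since $d_k\ell_k^{-N}$ decays exponentially in $k$, we can choose $k_j$ with
$$k_j\ge2^jk_{j-1}d_{k_{j-1}},\qquad C_j\,k_j\,d_{k_j}\,\ell_{k_j}^{-N}\le1/j.\tag{6}$$

In dimension $d$, take $\lfloor d/(k_jd_{k_j})\rfloor$ independent copies of the pair of depth $k_j$ for each $j$, and pad as before. This is possible because $\sum_j1/k_j\le1$. The flow preserves products and the KL divergence is additive. By dominated convergence,
$$F(t)=f(e^{-t}),\qquad f=\sum_jf_{k_j}/k_j.$$

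There are polynomials $P_j$ of degree less than $N$ such that, for every $z>0$,
$$k_jd_{k_j}\,f(z/\ell_{k_j})-P_j(z)\longrightarrow\psi(z).\tag{7}$$
To see this, split the sum defining $f$. The terms $i<j$ give a polynomial plus $O(z^N/j)$, by (6). The term $i=j$ gives a polynomial plus $\psi(z)+o(1)$, by (5) with $p=N$. The terms $i>j$ give at most $C\sum_{i>j}2^{-i}$, again by (6).

Suppose that $F=E+O(e^{-pt})$ as in the statement. Take a finite-dimensional, dilation-invariant space $\mathcal E$, spanned by functions $z^a(\log z)^r$, that contains $z\mapsto E(-\log z)$ and the polynomials of degree less than $N$. Since $k_jd_{k_j}\ell_{k_j}^{-p}\to0$, equation (7) makes $\psi$ a pointwise limit of elements of $\mathcal E$ on $(0,\infty)$. So $\psi\in\mathcal E$. But the only elements of $\mathcal E$ that are bounded on $(0,\infty)$ are constants, a contradiction. ∎

### 3.2 Proof of the upper bound

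We must show that no graph and no nonlinearity amplifies a perturbation faster than the tree does. Call a symmetric matrix $H$ *admissible* if $I\preceq H\preceq\beta I$ and $H_{ij}=0$ for $j\notin\mathcal N_i$.

**Proposition 2.** *Let $2<p<\gamma$, and let $(H_u)_{u\ge0}$ be a continuous family of admissible matrices. If $\partial_uy_u=-H_uy_u+f_u$ in $\mathbb C^d$ and $y_0=0$, then for all $q\in[p',p]$,*
$$\|y_u\|_q\le C\int_0^ue^{-c(u-u')}\|f_{u'}\|_q\,du',$$
*where $c,C>0$ depend only on $(\Delta,\beta,p)$.*

*Proof.* Let $J$ be the propagator of the homogeneous equation from time $u'$ to time $u$. By Duhamel's formula, it suffices to show $\|J\|_{q\to q}\le Ce^{-c(u-u')}$. The transpose $J^\top$ is the propagator of the time-reversed family, which is also admissible. By duality and the Riesz-Thorin theorem, we may therefore assume $q=p'$.

Since $p<\gamma$, we can fix $\lambda$ with
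$$\Big(\frac1q-\frac12\Big)\log b<\lambda<\log\frac1\theta.$$

*Step 1: weighted $\ell^2$ contraction.* Let $\phi\in\mathbb Z^d$ satisfy $|\phi_i-\phi_j|\le1$ along edges. Put $D=\operatorname{diag}(e^{\lambda\phi_i})$ and $\Sigma=\operatorname{diag}((-1)^{\phi_i})$. For admissible $H$, the symmetric part of $DHD^{-1}$ has entries $H_{ij}\cosh(\lambda(\phi_i-\phi_j))$. It therefore equals
$$\frac{\cosh\lambda+1}{2}H-\frac{\cosh\lambda-1}{2}\Sigma H\Sigma\ \succeq\ (m-w\cosh\lambda)I.$$
The constant $c=m-w\cosh\lambda$ is positive because $\cosh\log(1/\theta)=m/w$. Grönwall's inequality gives
$$\|DJx\|_2\le e^{-c(u-u')}\|Dx\|_2.\tag{8}$$

*Step 2: a weight adapted to the vector.* By density, assume that $x$ has no zero coordinate. Put $\sigma=\lambda/(1-q/2)$, so that $\sigma q>\log b$. Define
$$\tilde\omega_i=\max_j|x_j|e^{-\sigma\operatorname{dist}(i,j)},\qquad\phi_i=\lfloor-\sigma^{-1}\log\tilde\omega_i\rfloor,\qquad\omega_i=e^{-\sigma\phi_i}.$$
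Then $\phi$ is as in Step 1, $|x_i|\le\omega_i\le e^\sigma\tilde\omega_i$, and $D=\operatorname{diag}(\omega_i^{q/2-1})$. At most $\Delta b^{k-1}$ vertices lie at distance $k\ge1$ from a given vertex, so
$$\sum_i\omega_i^q\le e^{\sigma q}\Big(1+\sum_{k\ge1}\Delta b^{k-1}e^{-\sigma qk}\Big)\|x\|_q^q\le C\|x\|_q^q.$$
Also $\|Dx\|_2^2\le\sum_i\omega_i^q$. Hölder's inequality and (8) now give
$$\|Jx\|_q\le\|DJx\|_2\Big(\sum_i\omega_i^q\Big)^{\frac1q-\frac12}\le e^{-c(u-u')}\Big(\sum_i\omega_i^q\Big)^{\frac1q}\le Ce^{-c(u-u')}\|x\|_q.\qquad∎$$

To deduce Theorem 3, we drive the Langevin diffusions of all the measures $\nu_s$ by one Brownian motion. Proposition 2 controls the $j$-th derivative in $s$ of the trajectory in $\ell^{p/j}$, which gives (a). After a truncation of $Y$, it also lets us continue the trajectory to complex $s$, which gives (b). Appendix A contains both proofs.

## 4 Values of the critical order

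The table evaluates formula (3), rounded to two decimals.

| | $\Delta=3$ | $\Delta=5$ | $\Delta=17$ | $\Delta=65$ | $\Delta=1025$ |
|---|---|---|---|---|---|
| $\beta=4$ | $\infty$ | $\infty$ | 9.64 | 4.24 | 2.93 |
| $\beta=9$ | $\infty$ | $\infty$ | 4 | 3 | 2.5 |
| $\beta=49$ | 11.77 | 3.42 | 2.52 | 2.32 | 2.18 |

- Since $\gamma>2$, the leading term $\frac{\kappa_2}2e^{-2t}$ always survives, with error $O(de^{-pt})$ for some $p>2$.
- For $\beta=9$, the estimate $\mathrm{KL}(\rho_t\|\pi)=\frac{\kappa_2}2e^{-2t}+O(de^{-3t})$ holds throughout the class for $\Delta\le64$. It fails for $\Delta\ge66$.
- For every $\beta>1$, $\gamma\to2$ as $\Delta\to\infty$. So a bound on the condition number cannot replace the bound on the degree, at any order $p>2$.

## 5 Conclusion

For sparse, well-conditioned and uniformly analytic pairs, the cumulant expansion along the FR flow is uniform in the dimension below the order $\gamma$ and can fail at every order above it. The same number gives the worst burn-in time, $(\frac1\gamma+o(1))\log d$. We have not settled whether the error bound holds at the endpoint $p=\gamma$. We also do not know whether Theorem 3 remains true under (H1) alone.

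## A Remaining proofs

Constants in this appendix depend only on $(\Delta,\beta,M,p)$. An admissible matrix has at most $\Delta+1$ nonzero entries in each row and column, each of size at most $\beta$. So for $V=Y$, and for $V=U_s$ with $s\in[0,1]$,
$$\|\nabla V(x)-\nabla V(x')\|_p\le C\|x-x'\|_p,\qquad\|\nabla V(x)\|_p\le C(d^{1/p}+\|x\|_p).\tag{9}$$

### A.1 Proof of Theorem 3(a)

Write $p=n+\delta$ with $n=\lceil p\rceil-1\ge2$ and $\delta\in(0,1]$. For $s\in[0,1]$, let
$$X_u^s=-\int_0^u\nabla U_s(X^s_{u'})\,du'+\sqrt2B_u.$$
For each Brownian path, this is an ordinary differential equation for $X^s-\sqrt2B$, and its solution is $C^n$ in $s$. Write $X^{(j)}=\partial_s^jX^s$.

For a random process $f=(f_u)_{u\ge0}$ in $\mathbb R^d$, put
$$[f]_q=\sup_{u\ge0}\Big(\frac1d\,\mathbb E\|f_u\|_q^q\Big)^{1/q},$$
with the essential supremum for $q=\infty$. These norms increase with $q$ and obey Hölder's inequality for coordinatewise products. Applying Proposition 2 pathwise and then Minkowski's inequality gives, for random admissible $H_u$,
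$$\partial_uy=-H_uy+f,\quad y_0=0\qquad\Longrightarrow\qquad[y]_q\le C[f]_q\quad(p'\le q\le p).\tag{10}$$

*Step 1: the trajectory and its first derivative.* Let $dO_u=-O_u\,du+\sqrt2\,dB_u$ with $O_0=0$, so that $[O]_p\le C$. The difference $y=X^s-O$ solves the equation in (10) with
$$H_u=\int_0^1\nabla^2U_s(O_u+\tau y_u)\,d\tau,\qquad f=O-\nabla U_s(O).$$
By (9), $[X^s]_p\le C$. Next, $X^{(1)}$ solves that equation with $H_u=H^s_u:=\nabla^2U_s(X_u^s)$ and $f=\nabla Y(X^s)$. Hence $[X^{(1)}]_p\le C$, and
$$[X^s-X^r]_p\le C|s-r|.\tag{11}$$

*Step 2: degrees.* For an integer $0\le j\le n$, say that a family of processes $(f^s)_{s\in[0,1]}$ has *degree* $j$ if, for all $r,s\in[0,1]$,
$$[f^s]_{p/j}\le C,\qquad[f^s-f^r]_{p/(j+\delta)}\le C|s-r|^\delta.$$
Here $p/0=\infty$. By (9) and Step 1, $\nabla Y(X^s)$ has degree 1. We use four rules, each a bounded number of times.

1. Degree $j$ implies every higher degree up to $n$, and it is preserved by sums. A coordinatewise product of families of degrees $j$ and $k$ has degree $j+k$ if $j+k\le n$. This follows from Hölder's inequality.

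2. Replacing the $i$-th coordinate by the $l(i)$-th, where $l(i)\in\mathcal N_i$, preserves the degree. Indeed, $l$ is at most $(\Delta+1)$-to-one.

3. Suppose each $\Gamma_i(s,x)$ is bounded by $C$, is $C$-Lipschitz in $(s,x)$, and involves only the coordinates of $x$ in $\mathcal N_i$. Then $\Gamma(s,X^s)$ has degree 0. This follows from (11) and
$$|\Gamma_i(s,X^s)-\Gamma_i(r,X^r)|\le C\Big(|s-r|+\sum_{l\in\mathcal N_i}|X_l^s-X_l^r|\Big)^\delta.$$
By (H2)$_{n+1}$, the rule applies to the partial derivatives of $\partial_iU_s$ and $\partial_iY$ of orders $1,\dots,n-1$.

4. If $f^s$ has degree $j$ with $1\le j\le n-1$, then so does the solution of $\partial_uy^s=-H^s_uy^s+f^s$, $y_0^s=0$. Indeed, $p/j$ and $p/(j+\delta)$ both lie in $[p',p]$, because $j+\delta\le p-1$. The first bound is then (10). For the second, apply (10) to $y^s-y^r$, whose forcing is $f^s-f^r-(H^s-H^r)y^r$. By rules 2 and 3 and Hölder's inequality, this forcing has $[\cdot]_{p/(j+\delta)}$ norm at most $C|s-r|^\delta$.

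*Step 3: higher derivatives.* We claim that $X^{(j)}$ has degree $j$ for $1\le j\le n-1$. For $j=1$ this is rule 4.

For $j\ge2$, differentiating the equation gives $\partial_uX^{(j)}=-H^s_uX^{(j)}+f^s$. The $i$-th coordinate of $f^s$ is a sum of boundedly many terms
$$\pm\,\Gamma_i(s,X^s)\prod_aX^{(j_a)}_{l_a},\qquad l_a\in\mathcal N_i,\quad1\le j_a<j,\quad\sum_aj_a\le j.$$
Here $\Gamma_i$ is a derivative of $\partial_iU_s$ or $\partial_iY$ of order between $1$ and $j$. By induction and rules 1–3, $f^s$ has degree $j$. Rule 4 proves the claim.

*Step 4: conclusion.* Let $g_u(s)=\mathbb EY(X_u^s)$. For $1\le j\le n-1$,
$$\partial_s^jY(X^s)=\sum_i\partial_s^{j-1}\big(\partial_iY(X^s)X_i^{(1)}\big).$$
The vector of summands has degree $j+1$, hence degree $n$. Since $p/(n+\delta)=1$, the expectation of this sum is bounded by $Cd$ and is $\delta$-Hölder in $s$ with constant $Cd$. By Fubini's theorem it equals $g_u^{(j)}(s)$. Taylor's theorem gives
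$$|g_u(s)-P_u(s)|\le Cd\,s^{p-1}\qquad(0\le s\le1),$$
where $P_u$ is a polynomial of degree at most $n-1$. Its constant term is $g_u(0)$, and its other coefficients are bounded by $Cd$.

The function $Y$ grows at most quadratically, so (F1) gives $g_u(s)\to K'(s)$ as $u\to\infty$. Along a subsequence $P_u$ converges to a polynomial $P$, and
$$|K'(s)-P(s)|\le Cd\,s^{p-1}.$$
Since $p>n$, $P$ is the Taylor polynomial of $K'$ of degree $n-1$. This bounds $\kappa_2,\dots,\kappa_n$ by $Cd$. Finally, by (2) with $s=e^{-t}$,
$$|\mathrm{KL}(\rho_t\|\pi)-S_p(t)|=\Big|s\,(K'-P)(s)-\int_0^s(K'-P)\Big|\le Cd\,s^p.\qquad∎$$

### A.2 Proof of Theorem 3(b)

Put $L=4\log(2d)$ and $N=Ld^{1/p}$. We show that $R\ge c/N$. Applying this with a slightly larger $p<\gamma$ absorbs the factor $L$ and proves the theorem.

*Step 1: holomorphic extension.* Each $\partial_iV$ involves at most $\Delta+1$ variables. By (H2)$_\infty$, Taylor series at real points extend $V_0$, $V_*$ and $Y$ holomorphically to the convex tube
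$$\Omega=\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\infty<r_0\},\qquad r_0=\frac1{2M(\Delta+1)}.$$
On $\Omega$, their second and third partial derivatives are bounded by $C$ and keep the same sparsity. In particular, (9) holds on $\Omega$.

Let $a$ be the mean of $\pi$. Step 1 of Section A.1 and (F1) give $\|a\|_p\le Cd^{1/p}$, and hence $\|\nabla Y(a)\|_p\le Cd^{1/p}$.

*Step 2: truncation.* For $|\operatorname{Im}\zeta|\le1$, define
$$\chi(\zeta)=\int_0^\zeta\frac{d\zeta'}{1+e^{-L}\cosh\zeta'}.$$
In this strip $\operatorname{Re}\cosh\zeta\ge0$. Hence $|\chi'|\le1$ and $|\chi'(\zeta)-1|\le\min\{1,e^{|\zeta|-L}\}$. Also $\chi$ is real on $\mathbb R$, where $|\chi|\le L+2$. It follows that
$$|\operatorname{Im}\chi(\zeta)|\le|\operatorname{Im}\zeta|,\qquad|\chi(\zeta)|\le\min\{|\zeta|,L+3\},\qquad|\chi(\zeta)-\zeta|\le\min\{|\zeta|,e^{|\zeta|-L}\}.\tag{12}$$
The map $\Phi(z)_i=a_i+\chi(z_i-a_i)$ sends $\Omega$ into a bounded subset of itself. So $\tilde Y=Y\circ\Phi$ is bounded and holomorphic on $\Omega$, with bounded Hessian on $\mathbb R^d$. These two bounds may depend on $d$. By (9) and (12),
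$$\|\nabla\tilde Y(z)\|_p\le CN\qquad(z\in\Omega).\tag{13}$$

*Step 3: the truncation error.* For $x\in\mathbb R^d$, put $h_i=(|x_i-a_i|-L/4)_+$ and $\mathcal D(x)=\|h\|_2$. We claim that for $z=x+\xi$ with $\|\xi\|_\infty<r_0$,
$$|Y(z)-\tilde Y(z)|\le CN\big(1+\mathcal D(x)^2\big).\tag{14}$$

If $|x_i-a_i|\le L/2$, then (12) gives $|z_i-\Phi(z)_i|\le e^{1-L/2}\le1/d$. Otherwise $h_i\ge\frac12$, and $|z_i-\Phi(z)_i|\le1+|x_i-a_i|\le4h_i$. In both cases,
$$|z_i-\Phi(z)_i|\le C\big(d^{-1}+\min\{h_i,h_i^2\}\big).$$
On the segment from $z$ to $\Phi(z)$, the $l$-th coordinate stays within $1+|x_l-a_l|\le L+h_l$ of $a_l$. So on this segment
$$|\partial_iY|\le C\Big(N+\sum_{l\in\mathcal N_i}h_l\Big).$$
Multiplying the last two bounds and summing over $i$ proves (14).

By (F2),
$$\langle\mathcal D^2\rangle_\pi\le\sum_i\langle e^{|x_i-a_i|-L/4}\rangle_\pi\le\sqrt e.$$
The function $\mathcal D$ is the distance to a cube, so it is 1-Lipschitz. A second use of (F2) gives
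$$\langle e^{\mathcal D^2/8}\rangle_\pi\le C.\tag{15}$$

*Step 4: complex Langevin dynamics.* Let $X_u$ be the stationary Langevin diffusion of $\pi$. For complex $s$, consider
$$\partial_u\xi=-\nabla V_*(X_u+\xi)+\nabla V_*(X_u)+s\nabla\tilde Y(X_u+\xi),\qquad\xi_0=0.$$
As long as $\|\xi\|_p<r_0$, the right side equals $-\nabla^2V_*(X_u)\xi+f_u$ with
$$\|f_u\|_p\le C\big(\|\xi_u\|_p^2+|s|N\big).$$
This uses (13), the sparse bounded third derivatives, and $\|\xi\|_\infty\le\|\xi\|_p$. Proposition 2 then gives
$$\|\xi_u\|_p\le C_1\Big(\sup_{u'\le u}\|\xi_{u'}\|_p^2+|s|N\Big).$$
Let $r=\min\{r_0/2,1/(4C_1)\}$, and let $|s|<c_0/N$ with $c_0\le r/(4C_1)$. If $\|\xi_u\|_p$ reached $r$, then at the first such time we would have $r\le r/2$. So for every path, the solution $\xi^s_u$ exists for all $u$, satisfies $\|\xi_u^s\|_p<r$, and is holomorphic in $s$ on this disc.

*Step 5: continuation of $K$.* On the same disc, define
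$$g_u(s)=\mathbb E\,\tilde Y(X_u+\xi_u^s),\qquad Z_u(s)=\mathbb E\exp\big(s(Y-\tilde Y)(X_u+\xi_u^s)\big).$$
By (14), the exponent in $Z_u$ has modulus at most $Cc_0(1+\mathcal D(X_u)^2)$, and $X_u\sim\pi$. Take $c_0$ small. By (15), the integrands are then uniformly integrable, and Jensen's inequality gives
$$|Z_u(s)-1|\le\big\langle e^{Cc_0(1+\mathcal D^2)}\big\rangle_\pi-1\le\tfrac12.$$
Both families are holomorphic and bounded uniformly in $u$. By Montel's theorem, along a sequence $u\to\infty$ they converge to holomorphic functions $g$ and $Z$, with $|Z-1|\le\frac12$.

For real $s$ close enough to $0$, the process $X+\xi^s$ is the Langevin diffusion of the strongly convex potential $V_*-s\tilde Y$. Let $\tilde K(s)=\log\langle e^{s\tilde Y}\rangle_\pi$. By (F1) and uniform integrability, for such $s$,
$$g(s)=\tilde K'(s),\qquad Z(s)=e^{K(s)-\tilde K(s)}.$$
Hence $K(s)=\int_0^sg+\log Z(s)$ near $0$. The right side is holomorphic for $|s|<c_0/N$, so $R\ge c_0/N$. ∎
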